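# On the Gap Between Matrices and Tensors: Tight Query Bounds for Eigenvector Approximation in Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchowitz, El Alaoui and Recht proved that approximating the top eigenvector of a $d\times d$ matrix with small eigenratio $\gamma$ takes $\Omega(\log d/\log(1/\gamma))$ exact gradient queries. We determine how far this bound extends when the objective $\sum_i\lambda_i\langle u_i,v\rangle^2$ is replaced by $\sum_i\lambda_i\langle u_i,v\rangle^p$ with $p\ge3$. This is orthogonal tensor decomposition, the problem for which the strict-saddle property was introduced.

We find its randomized query complexity up to constant factors for every $\gamma\in(0,1)$. For fixed $\gamma$ it is $(2+o(1))\log d/(\rho-1-\log\rho)$, where $\rho=\gamma^{-2/(p-2)}$. When $\gamma$ is polylogarithmically small, the complexity falls to the *logarithm* of the matrix bound. As $\gamma\to1$ there is no Lanczos-type acceleration: the dependence on the gap is $(1-\gamma)^{-2}$, compared with $(1-\gamma)^{-1/2}$ for matrices. The complexity then saturates at $\Theta(\sqrt d)$, where the top component can be found exactly. Reaching an arbitrary local maximum takes $\log_{p-1}\log d+O(1)$ queries. The lower bounds hold for noiseless tensors and unrestricted algorithms. They rest on a simulation of $T$ gradient queries by $T+1$ Gaussian samples and $O(T^2)$ linear measurements.

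## 1 Introduction

Principal component analysis and orthogonal tensor decomposition are the two standard examples of tractable non-convex optimization. Both ask us to maximize
$$f(v)=\sum_{i=1}^d\lambda_i\langle u_i,v\rangle^p$$
over the unit sphere, where $u_1,\dots,u_d$ is an unknown orthonormal basis. The first is the case $p=2$. The second is the case $p\ge3$, which underlies moment methods for latent variable models [2] and motivated the definition of strict saddles [11].

For $p=2$, Simchowitz, El Alaoui and Recht [19] showed that first-order methods must pay for the dimension. If all other eigenvalues are at most a small fraction $\gamma$ of the largest, then $\Omega(\log d/\log(1/\gamma))$ exact gradient queries are needed, which matches the power method. They later obtained the tight bound $\Omega(\log d/\sqrt{1-\gamma})$ for small gaps [20]. These results are often read as describing the price of saddle points, but their proofs use a quadratic objective with a full-rank Gaussian noise term. This leaves a natural question.

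> Which features of the eigenvector lower bound survive for $p\ge3$? Can the bound be strengthened there, or can an algorithm beat it?

We show that both happen, and we find the correct bound for every $\gamma$ (Theorems 2.1 and 2.2). Put $\rho=\gamma^{-2/(p-2)}$. In the table below, the last column is new.

| Regime | Matrices [7, 19, 20] | Order $p\ge3$ |
|---|---|---|
| $d^{-1}\le\gamma\le(\log d)^{-(p-2)/2}$ | $\Theta\big(\frac{\log d}{\log(1/\gamma)}\big)$ | $\Theta\big(\log\big(2+\frac{\log d}{\log(1/\gamma)}\big)\big)$ |
| $\gamma$ fixed | $\Theta(\log d)$ | $(2+o(1))\frac{\log d}{\rho-1-\log\rho}$ |
| $\gamma\to1$ with $1-\gamma=d^{-o(1)}$ | $\Theta\big(\frac{\log d}{\sqrt{1-\gamma}}\big)$ | $((p-2)^2+o(1))\frac{\log d}{(1-\gamma)^2}$ |
| arbitrarily small gap | $\Theta(d)$ | $\Theta(\sqrt d)$ |

The dependence on the gap is thus the fourth power of the matrix rate, although tensors are easier than matrices at both ends of the range.

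For $p\ge3$ we can also separate the cost of escaping saddle points from the cost of choosing among local maxima. The first is $\log_{p-1}\log d$ up to an additive constant, and the tensor power method attains it (Theorem 2.4). The $\log d$ at fixed $\gamma$ comes from the second. It counts random samples, which can be drawn in parallel.

### 1.1 Proof Techniques

We rescale the $i$-th eigencoordinate by $\lambda_i^{1/(p-2)}$, which is possible only when $p>2$. In the new coordinates the oracle raises each entry to the power $p-1$, regardless of the weights. The weights then enter in just two places: the variances of a random vector's entries, and the inner product. For a uniformly random eigenbasis, $T$ queries can therefore be simulated from $T+1$ Gaussian samples per coordinate and $O(T^2)$ linear measurements of the inverse variances.

The simulation gives two lower bounds. First, the output is a polynomial of degree at most $(p-1)^T$ in the samples, and a polynomial of low degree cannot concentrate on one coordinate. This gives the doubly logarithmic bounds.

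Second, the algorithm must identify the one coordinate with a larger variance. Each sample supplies $I=(\rho-1-\log\rho)/2$ nats of evidence, and we show that the measurements can examine only about $T^2$ candidates. The resulting threshold is
$$TI\approx\log(d/T^2).$$
The main difficulty is that the measurements are exact and adaptive, while the weights must have bounded support to respect the eigenratio. We hide the exceptional weight by moving all the other weights in a direction that no measurement sees. Comparing the moves in the two opposite directions removes the first-order cost.

The $T^2$ in the threshold is attained. Powers of a slice of the tensor are again slices, so $T$ queries let us optimize over a Krylov space of dimension $\Theta(T^2)$.

### 1.2 Related Work

**Query lower bounds for matrices.** The closest works are [19, 20], from which we take the oracle model and the parameterization by eigenratio. Braverman et al. [7] proved an $\Omega(d)$ bound at high precision. Chewi et al. [8] used rotational invariance to reduce adaptive matrix–vector algorithms to block Krylov methods; see also [5]. Our simulation uses the same invariance. The rescaling that removes the weights from the oracle has no matrix counterpart.

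**Tensor methods.** The quadratic convergence of the tensor power method, and its use with polynomially many restarts, are analyzed in [2]. See [4] for a recent account. Wu and Zhou [21] proved lower bounds for power iteration on overcomplete tensors. For tensors with Gaussian noise, statistical queries are studied in [9] and exact contractions in [10]. We know of no earlier lower bound for unrestricted query algorithms on orthogonally decomposable tensors.

**Adaptive sensing.** Our measurement lemma is related to the bounds of Arias-Castro, Candès and Davenport [3] and of Price and Woodruff [17], both of which use Gaussian noise. The device of shifting in two opposite directions comes from Pfister's proof of the Mermin–Wagner theorem [16].

**Algorithmic ingredients.** Our variance estimate is a Hutchinson-type estimate [13] of a partial trace. Partial traces and averaged gradients have been used for tensor PCA [1, 6]. We also use a Newton–Schulz iteration [12], and the baby-step/giant-step methods of Paterson and Stockmeyer [15] and Shoup [18].

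## 2 Statement of Main Results

Fix an integer $p\ge3$. Logarithms are natural unless a base is shown. Constants, including those in asymptotic notation, depend only on $p$ unless a subscript indicates otherwise. We assume throughout that $d$ exceeds a constant depending on $p$.

**Definition 2.1 (Eigenratio).** A tensor is *orthogonally decomposable* if $M=\sum_{i=1}^d\lambda_iu_i^{\otimes p}$, with $u_1,\dots,u_d$ orthonormal and $\lambda_i\ge0$. Its objective is $f(v)=\langle M,v^{\otimes p}\rangle$, and its norm is $\|M\|=\max_{\|v\|=1}f(v)=\max_i\lambda_i$. For $\gamma\in(0,1)$, the class $\mathcal M_\gamma$ consists of the nonzero such tensors in which all weights but one are at most $\gamma\|M\|$. We write $u_\star$ for the component with the largest weight.

**Definition 2.2 (Query Model).** A query $v\in\mathbb R^d$ returns the exact vector
$$M[v]=\tfrac1p\nabla f(v)=\sum_i\lambda_i\langle u_i,v\rangle^{p-1}u_i.$$
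A $T$-query algorithm makes at most $T$ queries and returns a unit vector $\widehat v$. Each query, and the output, is a measurable function of the earlier responses and a random seed. The algorithm *succeeds* on $M\in\mathcal M_\gamma$ if $f(\widehat v)\ge\frac{1+\gamma}2\|M\|$. Let $Q_p(d,\gamma)$ be the least $T$ for which some algorithm succeeds with probability at least $2/3$ on every $M\in\mathcal M_\gamma$.

As in [19], arithmetic is exact and computation between queries is free. For $M\in\mathcal M_\gamma$ and unit $v$,
$$f(v)\le\|M\|\big(\gamma+(1-\gamma)\langle v,u_\star\rangle^2\big).\tag{1}$$
Hence success implies $\langle\widehat v,u_\star\rangle^2\ge1/2$.

By polarization, $2^{p-1}$ queries compute any multilinear contraction $M[v_1,\dots,v_{p-1}]$. Allowing these contractions as queries, including Hessian–vector products, therefore changes $Q_p$ by at most a constant factor.

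We use the notation
$$\rho=\gamma^{-2/(p-2)},\qquad\psi(x)=\tfrac12(x-1-\log x),\qquad I=\psi(\rho).$$
Thus $I$ is the Kullback–Leibler divergence of $\mathcal N(0,\rho)$ from $\mathcal N(0,1)$.

**Example 2.1.** Started from a Gaussian vector $g$, the tensor power method converges to the component that maximizes $\lambda_i^{1/(p-2)}|\langle u_i,g\rangle|$. Suppose that $\gamma$ is fixed and all lesser weights equal $\gamma\|M\|$. The limit is then $\pm u_\star$ with probability $d^{-1/\rho+o(1)}$, so independent restarts need polynomially many queries.

### 2.1 Bounds for Estimation

**Theorem 2.1 (Main Theorem).** *Uniformly over $\gamma\in(0,1)$,*
$$Q_p(d,\gamma)=\Theta\left(\min\Big\{\sqrt d,\ \frac{\log(2+dI^2)}{I}\Big\}+\log\Big(2+\frac{\log d}{\log(2\rho)}\Big)\right).$$

We have $I\sim(1-\gamma)^2/(p-2)^2$ as $\gamma\to1$, and $I\sim\rho/2$ as $\gamma\to0$. In particular, $Q_p=\Theta(\sqrt d)$ whenever $1-\gamma\le d^{-1/4}$. Each of the two terms has a sharp form.

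**Theorem 2.2 (Sharp Constants).**

1. *Let $N=\log(dI^2)/I$. Suppose that $d\to\infty$ and that $\gamma=\gamma_d$ satisfies $dI^2\to\infty$ and $N/\log\log d\to\infty$. Fix $\eta\in(0,1)$. Then $(1+\eta)N$ queries suffice to succeed on every $M\in\mathcal M_\gamma$ with probability $1-o(1)$. Conversely, there is a distribution on $\mathcal M_\gamma$ under which every algorithm making at most $(1-\eta)N$ queries has $\mathbb E\langle\widehat v,u_\star\rangle^2=o(1)$.*
2. *If $\rho\ge\log^8d$, then $Q_p(d,\gamma)=\log_{p-1}(1+\log d/\log\rho)+O(1)$.*

### 2.2 Bounds for Testing

Consider deciding whether an orthogonally decomposable tensor has $\|M\|\le\gamma$, or lies in $\mathcal M_\gamma$ and has $\|M\|=1$.

**Theorem 2.3 (Detection).** *In the setting of Theorem 2.2(1), there is a test with $(1+\eta)N$ queries whose worst-case errors tend to zero. For every test with at most $(1-\eta)N$ queries, the worst-case type I and type II errors sum to at least $1-o(1)$.*

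### 2.3 Bounds for Local Maxima

Every component with positive weight is a local maximum of $f$ [2]. The next result concerns finding any one of them.

**Theorem 2.4 (Escaping the Saddles).**

1. *Let $M=\sum_iu_i^{\otimes p}$ for a uniformly random orthonormal basis. Every algorithm with $T\le\log_{p-1}\log d-4$ queries has $\mathbb E\max_i\langle\widehat v,u_i\rangle^2\le4d^{-1/3}$.*
2. *Let $M\ne0$ be orthogonally decomposable, and let $s\ge2$ be an integer. After $\lceil\log_{p-1}\log d\rceil+s$ queries, the tensor power method with a Gaussian start has $\mathbb E\max_{i:\lambda_i>0}\langle\widehat v,u_i\rangle^2\ge1-5\cdot2^{-s}-2/d$.*

Sections 3–6 give the lower bounds, and Section 7 gives the algorithms. Appendix D makes the parameter choices that complete Theorems 2.1–2.3.

## 3 Reduction to Samples and Linear Measurements

Set $s_i=\lambda_i^{1/(p-2)}$ and $z_i(v)=s_i\langle u_i,v\rangle$. Write $M^t[v]$ for the $t$-fold iterate of the oracle. With $D=(p-1)^t$, induction gives
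$$z_i(M[v])=z_i(v)^{p-1},\qquad\langle u_i,M^t[v]\rangle=z_i(v)^{D-1}\langle u_i,v\rangle.\tag{2}$$

When all weights are positive, put $w_i=s_i^{-2}$ and $\langle x,y\rangle_w=\sum_iw_ix_iy_i$. Then $v\mapsto z(v)$ is an isometry from Euclidean space onto $(\mathbb R^d,\langle\cdot,\cdot\rangle_w)$.

A *linear measurement* of $w$ is the exact value of $\sum_ia_iw_i$ for a chosen vector $a$. For known $x$ and $y$, the value $\langle x,y\rangle_w$ is one such measurement.

**Lemma 3.1 (Simulation).** *Fix a $T$-query algorithm and put $n=T+1$. There is a randomized procedure, not depending on $w$, with the following properties for every $w\in(0,\infty)^d$.*

1. *It receives independent vectors $\zeta_i\sim\mathcal N(0,w_i^{-1}\mathrm{Id}_n)$ for $i\in[d]$, and makes at most $2n^2$ adaptive linear measurements of $w$.*
2. *It produces a transcript and a vector $\widehat z\in\mathbb R^d$. Their joint law is that of the algorithm's transcript and $z(\widehat v)$, when $\lambda_i=w_i^{-(p-2)/2}$ and the basis is uniformly random.*
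3. *There is a random polynomial $P$ in $n$ variables, of degree at most $(p-1)^T$, such that $\widehat z_i=P(\zeta_i)$ for all $i$.*

The proof is in Appendix A. In the simulated experiment the squared overlap with $u_i$ is $w_i\widehat z_i^2$, and $\sum_iw_i\widehat z_i^2=1$.

We also record some estimates for $\psi$. The formula
$$\psi(1+x)=\frac{x^2}2\int_0^1\frac{t\,dt}{1+xt}$$
shows that $\psi(1+x)/x^2$ is decreasing for $x>0$ and lies between $1/(4(1+x))$ and $1/4$. Setting $\alpha=1-1/\rho$, we obtain
$$\alpha^2\le4I,\qquad\alpha^{-2}\le4+1/I,\qquad(\rho-1)^2\le16I(1+I).\tag{3}$$
For $\eta\in(0,1)$ we also obtain
$$\psi\big(1+(1+\eta)(\rho-1)\big)\le(1+\eta)^2I,\qquad\psi\big(1+(1-\eta)(\rho-1)\big)\ge(1-\eta)^2I.\tag{4}$$

## 4 A First Lower Bound: $\Omega(\log\log d)$

We begin by using only the degree bound in Lemma 3.1. The coefficients of $P$ depend on the samples, so we need an estimate that holds for all polynomials at once.

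Let $D=(p-1)^T$, and note that $n\le D$. Let $h(x)$ be the vector of orthonormal Hermite polynomials in $n$ variables of degree at most $D$. It has $\binom{n+D}n\le4^D$ entries. Put $K(x)=\|h(x)\|^2$. Every polynomial $P$ of degree at most $D$ satisfies
$$P(x)^2\le K(x)\|P\|_2^2,$$
where the norm is taken under the standard Gaussian measure.

**Lemma 4.1.** *Let $g,g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^n$. Then $\mathbb EK(g)^2\le144^D$ and $\mathbb EK(\sqrt\rho\,g)\le(8\rho)^D$. Moreover, with probability at least $1-4\cdot144^D/k$, every $P$ of degree at most $D$ satisfies $\sum_{i\le k}P(g_i)^2\ge\frac k2\|P\|_2^2$.*

*Proof.* Gaussian hypercontractivity states that $\|P\|_4\le3^{D/2}\|P\|_2$ for polynomials of degree at most $D$ [14]. Applying it to each entry of $h$ and using the triangle inequality gives $\|K\|_2\le4^D3^D$. This is the first claim.

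It follows that
$$\mathbb E\Big\|\frac1k\sum_ih(g_i)h(g_i)^\top-\mathrm{Id}\Big\|_F^2\le\frac{\mathbb EK(g)^2}k\le\frac{144^D}k.$$
Markov's inequality gives the last claim.

For the second claim we use Mehler's formula [14] for the univariate orthonormal Hermite polynomials:
$$\sum_{j\ge0}t^jh_j(x)^2=(1-t^2)^{-1/2}e^{tx^2/(1+t)}\qquad(0\le t<1).$$
For $t=1/(4\rho)$ and $x\sim\mathcal N(0,\rho)$, the right side has expectation at most $2$. Taking a product over the $n$ variables gives $\mathbb EK(\sqrt\rho\,g)\le t^{-D}2^n\le(8\rho)^D$. ∎

*Proof of Theorem 2.4(1).* Here $w_i=1$ for all $i$, so $\sum_iP(\zeta_i)^2=1$. On the event of Lemma 4.1 we have $\|P\|_2^2\le2/d$. Also, $\mathbb E\max_iK(\zeta_i)\le(d\cdot144^D)^{1/2}$. Hence
$$\mathbb E\max_i\langle\widehat v,u_i\rangle^2\le\frac{2\cdot12^D}{\sqrt d}+\min\Big\{1,\frac{4\cdot144^D}d\Big\}\le\frac{4\cdot12^D}{\sqrt d}.$$
The hypothesis on $T$ gives $D\le(\log d)/16$, so $12^D\le d^{1/6}$. ∎

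**Proposition 4.2.** *For every $\gamma\in(0,1)$,*
$$Q_p(d,\gamma)\ge\max\Big\{1,\ \log_{p-1}\frac{\log d}{\log(2\rho)}-C\Big\}.$$

*Proof.* Take $w_1=1$ and $w_i=\rho$ for $i\ge2$, with a uniformly random basis. The tensor lies in $\mathcal M_\gamma$. By (1), success with probability $2/3$ requires $\mathbb E\widehat z_1^2\ge1/3$. With no queries this expectation is $1/d$, so $Q_p\ge1$.

Write $\widehat z_i=P(\sqrt\rho\,\zeta_i)$, and apply Lemma 4.1 to the standard Gaussian vectors $\sqrt\rho\,\zeta_i$, $i\ge2$. Since $\sum_{i\ge2}\widehat z_i^2\le1$, we have $\|P\|_2^2\le2/(d-1)$ on the event of the lemma. Therefore
$$\mathbb E\widehat z_1^2\le\frac{2(8\rho)^D+4\cdot144^D}{d-1}\le\frac{6(144\rho)^D}{d-1}.$$
Success thus forces $(p-1)^T=D\ge c\log d/\log(2\rho)$. ∎

This argument allows the algorithm to choose the best polynomial in hindsight. To obtain a bound of order $\log d$, we must show that it does not know which coordinate to aim for.

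## 5 A Sharp Lower Bound on Estimation

Fix $\eta\in(0,1/10]$ and set $\sigma=\eta(\rho-1)$. Let $\mu$ be the law of $\rho+\sigma t$, where $t\in(0,1)$ has density proportional to
$$\exp\Big(-\frac1t-\frac1{1-t}\Big).$$

**Definition 5.1 (Hard Distributions).** Under $\mathbf P_0$, the $w_i$ are independent with law $\mu$. Under $\mathbf P_j$, for $j\in[d]$, we set $w_j=1$ and draw the others as before. In each case $\lambda_i=w_i^{-(p-2)/2}$, and the basis is uniformly random and independent of $w$. Let $\overline{\mathbf P}=\frac1d\sum_{j=1}^d\mathbf P_j$.

Under $\mathbf P_0$ we always have $\|M\|\le\gamma$. Under $\mathbf P_j$ we always have $M\in\mathcal M_\gamma$, $\|M\|=1$ and $u_\star=u_j$.

**Theorem 5.1.** *Let $n=T+1$ and $\ell=\log(d/(2n^2))$. If $nI\le(1-6\eta)\ell$, then every $T$-query algorithm satisfies*
$$\mathbb E_{\overline{\mathbf P}}\langle\widehat v,u_\star\rangle^2\le C_\eta\frac{1+I}\ell.$$

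The proof uses the following lemma, proved in Appendix B. It says that a small number of exact measurements can notice a change in only a small fraction of the coordinates.

**Lemma 5.2 (Exact Adaptive Measurements).** *Let $w\in\mathbb R^d$ have independent coordinates with densities $\mu_i$, and suppose that $|w_i-1|\le\Delta$ almost surely. Suppose that there are functions $\kappa_i\ge0$ such that*
$$\sqrt{\mu_i(x+u)\mu_i(x-u)}\ge\big(1-\kappa_i(x)u^2\big)\mu_i(x)\quad\text{whenever }\mu_i(x)>0,\ u\in\mathbb R.\tag{5}$$
*Consider a deterministic procedure that makes $m<d$ adaptive linear measurements. Let $\nu$ be the law of its answers, and let $\nu_j$ be their law when $w_j$ is replaced by $1$. Then, for every $\eta\in(0,1)$,*
$$\frac1d\sum_j\|\nu-\nu_j\|_{\rm TV}^2\le\frac{18m}d+36\Delta^2\Big(\frac md\Big)^{1-\eta}\Big(\frac1d\sum_i\mathbb E\,\kappa_i(w_i)^{1/\eta}\Big)^\eta.$$

*Proof of Theorem 5.1.* Apply Lemma 3.1, padding the number of measurements to $m=2n^2=de^{-\ell}$. Fix the simulator's private randomness; the bounds below hold for each of its values. We also write $\mathbf P_0$ and $\mathbf P_j$ for the laws of the simulator's data, which consist of $\zeta$ and the measurement answers.

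**The samples.** Let $\varphi_x$ be the density of $\mathcal N(0,x^{-1}\mathrm{Id}_n)$. The likelihood ratio of $\zeta$ between $\mathbf P_j$ and $\mathbf P_0$ is
$$L_j=\frac{\varphi_1(\zeta_j)}{\int\varphi_x(\zeta_j)\,\mu(dx)}.$$
By Jensen's inequality,
$$\log L_j\le n\int\psi(x)\,\mu(dx)+\frac{\|\zeta_j\|^2-n}2\int(x-1)\,\mu(dx).$$
By (4), the first term is at most $(1+\eta)^2nI\le(1-4\eta)\ell$. Under $\mathbf P_j$ the second term has mean zero, and by (3) its variance is at most $2n(\rho-1)^2\le32\ell(1+I)$.

Put $B=e^{(1-3\eta)\ell}$. Chebyshev's inequality gives
$$\beta:=\mathbf P_j[L_j>B]=\mathbb E_0\big[L_j\mathbf 1\{L_j>B\}\big]\le\frac{32(1+I)}{\eta^2\ell}.\tag{6}$$
Since $\mathbb E_0L_j=1$, we also have $\mathbb E_0[L_j^2\mathbf 1\{L_j\le B\}]\le B$.

**The measurements.** Given $\zeta$, the $w_i$ are independent under $\mathbf P_0$. Writing $x=\rho+\sigma t$, their densities are
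$$\mu_i(x)\propto e^{-V_i(x)},\qquad V_i(x)=\frac1t+\frac1{1-t}-\frac n2\log x+\frac{\|\zeta_i\|^2}2x,\qquad0<t<1.$$
Under $\mathbf P_j$ the conditional law is the same, except that $w_j=1$.

We claim that (5) holds with
$$\kappa_i(x)=\frac{16}{\sigma^2\tau^3}+\frac n{4\rho^2},\qquad\tau=\min\{t,1-t\}.$$
If $|u|\le\sigma\tau/2$, then $V_i''\le2\kappa_i(x)$ between $x-u$ and $x+u$. Hence $V_i(x+u)+V_i(x-u)-2V_i(x)\le2\kappa_i(x)u^2$, which implies (5). If $|u|>\sigma\tau/2$, the right side of (5) is negative.

Take $\Delta=(1+\eta)(\rho-1)$. By (3),
$$\Delta^2\kappa_i(x)\le64\eta^{-2}\tau^{-3}+n\alpha^2\le64\eta^{-2}\tau^{-3}+4\ell.$$

Let $\delta_j(\zeta)$ be the total variation distance between the conditional laws of the answers under $\mathbf P_0$ and $\mathbf P_j$. Apply Lemma 5.2 for each $\zeta$, and average under $\mathbf P_0$ using Jensen's inequality. After averaging, $w_i$ has law $\mu$, under which all moments of $1/\tau$ are finite. We obtain
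$$\frac1d\sum_j\mathbb E_0\delta_j^2\le C_\eta(1+\ell)e^{-(1-\eta)\ell}.\tag{7}$$

**Combining the two.** Let $\widetilde{\mathbf P}_j$ have density $L_j$ with respect to $\mathbf P_0$. It has the same law of $\zeta$ as $\mathbf P_j$, and the same conditional law of the answers as $\mathbf P_0$. Truncating $L_j$ at $B$ and using Cauchy–Schwarz,
$$\|\mathbf P_j-\widetilde{\mathbf P}_j\|_{\rm TV}=\mathbb E_0[L_j\delta_j]\le\beta+\sqrt{B\,\mathbb E_0\delta_j^2}.$$
By (6) and (7),
$$\frac1d\sum_j\|\mathbf P_j-\widetilde{\mathbf P}_j\|_{\rm TV}\le\beta+C_\eta\sqrt{1+\ell}\,e^{-\eta\ell}\le C_\eta\frac{1+I}\ell.\tag{8}$$

The vector $\widehat z$ is a function of the data. Since every $w_i\ge1$, it satisfies $\sum_i\widehat z_i^2\le1$ under all of these measures. Therefore
$$\frac1d\sum_j\mathbb E_{\widetilde{\mathbf P}_j}\widehat z_j^2=\frac1d\sum_j\mathbb E_0[L_j\widehat z_j^2]\le\beta+\frac Bd\le\beta+e^{-3\eta\ell}.$$
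Under $\mathbf P_j$, the squared overlap with $u_\star$ is $\widehat z_j^2$. Adding (8) completes the proof. ∎

## 6 Testing the Spectral Norm

The same comparison controls the mixture $\overline{\mathbf P}$.

**Proposition 6.1.** *Under the hypothesis of Theorem 5.1, every $T$-query test $\phi\in\{0,1\}$ satisfies*
$$\mathbf P_0[\phi=1]+\overline{\mathbf P}[\phi=0]\ge1-C_\eta\frac{1+I}\ell.$$

*Proof.* It suffices to bound the total variation distance between the two laws of the simulator's data. By (8), we may replace $\overline{\mathbf P}$ by $\frac1d\sum_j\widetilde{\mathbf P}_j$. This measure has density $\frac1d\sum_jL_j$ with respect to $\mathbf P_0$.

Under $\mathbf P_0$, the variables $L_j\mathbf 1\{L_j\le B\}$ are independent, with mean $1-\beta$ and variance at most $B$. Hence
$$\mathbb E_0\Big|\frac1d\sum_jL_j-1\Big|\le2\beta+\sqrt{B/d}\le2\beta+e^{-3\eta\ell/2}.$$
Now apply (6). ∎

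## 7 Matching Algorithms

For $g\in\mathbb R^d$, define the slice
$$H_g=\sum_i\theta_iu_iu_i^\top,\qquad\theta_i=\lambda_i\langle u_i,g\rangle^{p-2}=z_i(g)^{p-2}.$$
Comparing coordinates gives, for every integer $j\ge0$ and every vector $x$,
$$M[H_g^jg,\underbrace{g,\dots,g}_{p-3},x]=H_g^{j+1}x.\tag{9}$$
So once $H_g^jg$ is known, applying $H_g^{j+1}$ to any vector takes $O(1)$ queries.

**Lemma 7.1 (Large Krylov Spaces).** *Given $g$, a vector $x\ne0$ and an integer $k\ge1$, one can find a maximizer of $f$ on the unit sphere of $\mathrm{span}\{x,H_gx,\dots,H_g^{k-1}x\}$ with $O(\sqrt k)$ queries.*

*Proof.* Write $H=H_g$ and $r=\lceil\sqrt{pk}\rceil$. Compute $M[x]$, and compute $H^jg$ and $H^jx$ for $0\le j<r$. By (9), applying $H^r$ now takes $O(1)$ queries. Compute $H^{lr}x$ and $H^{lr}M[x]$ for $0\le l<r$. Inner products among these vectors give $x^\top H^jx$ and $M[x]^\top H^jx$ for all $j<r^2$.

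For a polynomial $q$ of degree less than $k$,
$$\|q(H)x\|^2=x^\top q(H)^2x,\qquad f(q(H)x)=M[x]^\top q(H)^px.$$
Both quantities are now known for every such $q$, so an optimal $q$ can be chosen without further queries.

Finally, write $q(H)x=\sum_{l<r}H^{lr}x_l$, where each $x_l$ is a known combination of $x,Hx,\dots,H^{r-1}x$. Horner's rule evaluates this sum with $r-1$ applications of $H^r$. ∎

**Corollary 7.2.** *For every $\gamma<1$ and $M\in\mathcal M_\gamma$, $O(\sqrt d)$ queries find an exact global maximizer of $f$ with probability one.*

*Proof.* Take $x=g$ Gaussian and $k=d$. Almost surely $\langle g,u_\star\rangle\ne0$, and the eigenvalue of $H_g$ on $u_\star$ is simple. By Lagrange interpolation, the Krylov space contains $u_\star$. ∎

For larger gaps, we first use sample variances to suppress all but $k$ components. We then apply Lemma 7.1.

**Proposition 7.3.** *Let $\eta\in(0,1)$, and suppose that $\delta:=\eta\alpha/(2p)\ge1/d$. For integers $1\le n,k\le d$, there is an algorithm that makes*
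$$n+O\big(\sqrt k+\log\log d+\log(1/\delta)\big)$$
*queries and, on every $M\in\mathcal M_\gamma$, returns $\widehat v$ with $f(\widehat v)\ge(1-d^{-3})\|M\|$, except with probability at most*
$$\frac2{n\delta^2}+\frac dk\,e^{-(1-\eta)^2nI}+O\Big(\frac1{\log d}\Big).$$

The proof is in Appendix C.1. Such an output is a success, because $1-\gamma\ge\alpha/2\ge1/d$.

**Remark 7.1.** For fixed $\gamma$, we may take $k=1$ and $n=\lceil\log d/((1-\eta)^3I)\rceil$. The $n$ main queries can be made simultaneously. The optimal leading constant is therefore approached with only $O(\log\log d)$ rounds of adaptivity.

For very small $\gamma$, the power method alone is optimal. The next bound is proved in Appendix C.2.

**Proposition 7.4.** *If $\rho\ge\log^8d$, then $Q_p(d,\gamma)\le\lceil\log_{p-1}(1+8\log d/\log\rho)\rceil$.*

## 8 Conclusion

The $\Omega(\log d)$ eigenvector lower bound extends to every order $p$ when the eigenratio is fixed, but its dependence on the eigenratio is special to matrices. For $p\ge3$ it can be beaten exponentially when $\gamma$ is small. As $\gamma\to1$ it can be strengthened to an inverse-square dependence on the gap, until it reaches $\sqrt d$.

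We have not determined the leading constant in the $\sqrt d$ regime, or near the point where the two terms of Theorem 2.1 cross. Also, Lemma 7.1 relies on exact moments of high degree, and we make no claim that it is numerically stable. It would be interesting to know whether the saturation at $\sqrt d$ persists when responses carry inverse-polynomial errors.

## Appendix A. Proof of Lemma 3.1

For a uniformly random basis, $z$ is a uniformly random linear isometry from Euclidean space onto $(\mathbb R^d,\langle\cdot,\cdot\rangle_w)$. We reveal it one direction at a time.

The simulator keeps a Euclidean orthonormal list $b_1,\dots,b_k$ and a $w$-orthonormal list $c_1,\dots,c_k$, both initially empty. The invariant is that, given the history, $z$ is uniform among the isometries with $z(b_l)=c_l$ for all $l\le k$. There are two operations.

**Evaluating $z(v)$.** If $v$ lies in the span of the $b_l$, use linearity. Otherwise, append to the first list the normalized component $b_{k+1}$ of $v$ orthogonal to that span. By the invariant, $z(b_{k+1})$ is uniform on the $w$-unit sphere of the $w$-orthogonal complement of the $c_l$.

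To sample it, take an unused column of the $d\times n$ matrix with rows $\zeta_i$. This column is a standard Gaussian vector of $(\mathbb R^d,\langle\cdot,\cdot\rangle_w)$, independent of the history. Orthonormalize it against the $c_l$, which takes $k+1$ measurements, and call the result $c_{k+1}$. Then use linearity.

**Evaluating $z^{-1}(y)$.** With $k+1$ measurements, find the coefficients of $y$ on the $c_l$ and the $w$-norm of the remainder. If the remainder is nonzero, append its normalization as $c_{k+1}$. Then use private randomness to draw $b_{k+1}$ uniformly from the unit vectors orthogonal to the $b_l$. In either case, finish by linearity.

Both operations preserve the invariant. Indeed, a uniform isometry conditioned on the image or preimage of one specified vector is uniform between the remaining orthogonal complements.

By (2), a query $v$ is answered by evaluating $z(v)$, raising each entry to the power $p-1$, and applying $z^{-1}$. One final operation gives $\widehat z=z(\widehat v)$. This uses at most $T+1$ columns and at most $\sum_{k=0}^{2T}(k+1)\le2n^2$ measurements, which proves the first two properties.

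For the third, each $c_l$ is a linear combination of columns and of the entrywise powers formed so far. By induction, after $t$ queries every vector in the span of the $c_l$ has the form $(P(\zeta_i))_{i\le d}$ with $\deg P\le(p-1)^t$. The final operation adds only a linear term. ∎

## Appendix B. Proof of Lemma 5.2

Replace each measurement vector by its normalized component orthogonal to the earlier ones. If this component is zero, use a new orthogonal unit vector instead. The original answers are functions of the new ones, so we may assume that the measurements are orthonormal.

For an answer sequence $b\in\mathbb R^m$, let $A(b)$ be the $m\times d$ matrix of measurements. Its $l$-th row depends only on $b_1,\dots,b_{l-1}$. Let $\Pi=A(b)^\top A(b)$, an orthogonal projection of rank $m$.

**The density of the answers.** Fix $j$, and put $F(w)=\prod_{i\ne j}\mu_i(w_i)$. For $c\in\mathbb R$, let $\nu^c$ be the law of $b$ when $w_j=c$ and the other coordinates have density $F$. Write $\mathbb E^c$ for the corresponding expectation. Define
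$$\mathcal B=\{b:\Pi_{jj}<1\},\qquad S(b,c)=\{w:w_j=c,\ A(b)w=b\}.$$

For $b\in\mathcal B$, deleting column $j$ of $A(b)$ leaves independent rows with Gram determinant $1-\Pi_{jj}$. Each row is constant on the affine space cut out by the earlier answers. We may therefore apply Fubini's theorem one measurement at a time. It shows that, on $\mathcal B$, the measure $\nu^c$ has density
$$(1-\Pi_{jj})^{-1/2}\int_{S(b,c)}F.\tag{10}$$
It also shows that, given $b\in\mathcal B$, the vector $w$ has density proportional to $F$ on $S(b,c)$.

**A direction that the measurements do not see.** For $b\in\mathcal B$, set
$$y=\frac{e_j-\Pi e_j}{1-\Pi_{jj}}.$$
Then $A(b)y=0$, $y_j=1$, and $y_i=-\Pi_{ij}/(1-\Pi_{jj})$ for $i\ne j$.

Fix $c$ with $|1-c|\le\Delta$, and let $u=1-c$. Translation by $\pm uy$ maps $S(b,c)$ isometrically onto $S(b,c\pm u)$. Define
$$\Lambda_\pm(b)=\mathbb E^c\Big[\frac{F(w\pm uy)}{F(w)}\,\Big|\,b\Big]\quad\text{for }b\in\mathcal B,$$
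and set $\Lambda_\pm=0$ elsewhere. By (10), $\nu^{c\pm u}\ge\Lambda_\pm\nu^c$ as measures. Consequently,
$$\mathbb E^c\Lambda_\pm\le1,\qquad\|\nu^c-\nu^1\|_{\rm TV}\le\mathbb E^c(1-\Lambda_+)_+.\tag{11}$$

**Using both directions.** Define
$$\xi_j=\min\Big\{1,\ 2\Pi_{jj}+4\Delta^2\sum_i\kappa_i(w_i)\Pi_{ij}^2\Big\}.$$
If $\xi_j<1$, then $\Pi_{jj}<1/2$, so $y_i^2\le4\Pi_{ij}^2$ for $i\ne j$. In this case, multiplying (5) over $i\ne j$ gives
$$\frac{\sqrt{F(w+uy)F(w-uy)}}{F(w)}\ge1-u^2\sum_{i\ne j}\kappa_i(w_i)y_i^2\ge1-\xi_j.$$
If $\xi_j=1$, the left side is trivially at least $1-\xi_j$. By conditional Cauchy–Schwarz,
$$G:=\sqrt{\Lambda_+\Lambda_-}\ge1-\mathbb E^c[\xi_j\mid b].$$
This also holds outside $\mathcal B$, where $\xi_j=1$.

Put $\varepsilon=\mathbb E^c\xi_j\le1$. Then $\mathbb E^c(1-G)_+\le\varepsilon$, and (11) gives
$$\mathbb E^c\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le2-2\,\mathbb E^cG\le2\varepsilon.$$
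Since $\Lambda_+-G=\sqrt{\Lambda_+}\,(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})$, Cauchy–Schwarz gives $\mathbb E^c|\Lambda_+-G|\le\sqrt{2\varepsilon}$. Hence, by (11),
$$\|\nu^c-\nu^1\|_{\rm TV}\le\varepsilon+\sqrt{2\varepsilon}\le3\sqrt\varepsilon.$$
We have $\nu=\int\nu^c\mu_j(c)\,dc$ and $\nu_j=\nu^1$. Averaging over $c$ therefore gives $\|\nu-\nu_j\|_{\rm TV}^2\le9\,\mathbb E\xi_j$.

**Summing over $j$.** We have $\sum_j\Pi_{ij}^2=\Pi_{ii}\in[0,1]$ and $\sum_i\Pi_{ii}=m$. By Hölder's inequality,
$$\sum_j\xi_j\le2m+4\Delta^2\sum_i\kappa_i(w_i)\Pi_{ii}\le2m+4\Delta^2m^{1-\eta}\Big(\sum_i\kappa_i(w_i)^{1/\eta}\Big)^\eta.$$
Take expectations, use the concavity of $x\mapsto x^\eta$, and multiply by $9/d$. ∎

## Appendix C. Analysis of the Algorithms

In this appendix we write $v_i=\langle u_i,v\rangle$. For $M\in\mathcal M_\gamma$ we number the components so that $u_\star=u_1$. Thus $s_i^2\le s_1^2/\rho$ for $i\ge2$.

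### C.1 Proof of Proposition 7.3

Draw independent standard Gaussian vectors $g',g'',g$ and $g^{(0)},\dots,g^{(n)}$. Except with probability $O(1/\log d)$, all of their coordinates have magnitude at most $\log d$, and $|g'_1|,|g''_1|\ge1/\log d$. We work on this event.

**Step 1: fixing the scale.** Choose the least $t$ with $D=(p-1)^t\ge1+2\log d$. With $O(\log\log d)$ queries, compute
$$\widehat s=\big(\|M^t[g']\|/\|g'\|\big)^{1/(D-1)}.$$
Since $|g'_1|/\|g'\|\ge1/d$, equation (2) gives
$$\frac{s_1}{2\log d}\le\widehat s\le s_1\log d.$$
Divide all later responses by $(2\widehat s\log d)^{p-2}$. This rescales the tensor, so from now on we may assume that $(2\log^2d)^{-1}\le s_1\le1$.

**Step 2: a vector with $|z_1|\approx1$.** Start from $a=M[g''/\log d]$. For every $i$ we have $|z_i(a)|\le1$. We also have $z_i(a)^{p-2}\ge0$, because $(p-1)(p-2)$ is even. Moreover, $|z_1(a)|\ge(2\log^4d)^{-(p-1)}$.

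With $r=p-2$, iterate
$$a\leftarrow\frac{(r+1)a-M[a]}r.$$
This preserves the sign of $z_i(a)$, and sends $x=|z_i(a)|$ to $x(1+(1-x^r)/r)$. That map is increasing on $[0,1]$ and fixes both endpoints. Since $1-x^r\ge1-x$, it multiplies the odds $x/(1-x)$ by at least
$$\frac{1+(1-x)/r}{1-x/r}\ge1+\frac1r.$$
After $O(\log\log d+\log(1/\delta))$ iterations we therefore have
$$|z_1(a)|\ge1-\delta,\qquad|z_i(a)|\le1\ \text{ for all }i.$$
Each iteration at most doubles each coordinate, and $\delta\ge1/d$. Hence $\|a\|\le d^{O(1)}$.

**Step 3: sample variances.** Let $\varepsilon=d^{-10}$, and let $\bar g$ be the average of $g^{(0)},\dots,g^{(n)}$. With $n+2$ simultaneous queries, form
$$y=\frac1{\binom{p-1}2\varepsilon^2}\Big(\sum_{l=0}^nM[a+\varepsilon g^{(l)}]-(n+1)M[a+\varepsilon\bar g]\Big).$$
Then $\|y\|\le d^{O(1)}$. When we expand using (2), the constant and linear terms in $\varepsilon$ cancel. This leaves
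$$z_i(y)=z_i(a)^{p-3}s_i^2\chi_i+O(d^{-8}),\qquad\chi_i=\sum_{l=0}^n\big(g_i^{(l)}-\bar g_i\big)^2.$$
The $\chi_i$ are independent $\chi^2_n$ variables. Define the set of rivals
$$\mathcal R=\{i\ge2:\chi_i>n\rho(1-\eta\alpha)\}.$$

Note that $\rho(1-\eta\alpha)=1+(1-\eta)(\rho-1)$. The Chernoff bound $\mathbb P[\chi_n^2>nx]\le e^{-n\psi(x)}$ for $x>1$, together with (4), gives $\mathbb E|\mathcal R|\le de^{-(1-\eta)^2nI}$. By Chebyshev's and Markov's inequalities,
$$\chi_1\ge(1-\delta)n\quad\text{and}\quad|\mathcal R|<k,$$
except with probability at most the sum of the first two terms in the proposition.

On this event, since $\eta\alpha=2p\delta$,
$$|z_1(y)|\ge ns_1^2\big(1-(p-1)\delta\big),$$
$$|z_i(y)|\le ns_1^2\big(1-(2p-1)\delta\big)\qquad(i\notin\mathcal R\cup\{1\}).$$
Thus $|z_i(y)|\le(1-\delta)|z_1(y)|$ for $i\notin\mathcal R\cup\{1\}$. Also, $|y_1|\ge|z_1(y)|\ge1/d$.

**Step 4: suppressing the other components.** Let $x=M^t[y]$, where $t$ is the least integer with $(p-1)^t\ge1+Ck(\log d)/\delta$ and $C$ is a large constant. This takes $O(\log k+\log\log d+\log(1/\delta))$ queries. By (2),
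$$|x_i/x_1|\le d^{-Ck+O(1)}\qquad(i\notin\mathcal R\cup\{1\}).\tag{12}$$

**Step 5: removing the rivals.** Apply Lemma 7.1 to $g$, $x$ and $k$, and return the result. It remains to show that the Krylov space contains a good vector.

The density of $|z_1(g)|$ is at most $1/s_1$. So, except with probability $O(\log^2d/d)$, we have $\big||z_1(g)|-|z_i(g)|\big|\ge d^{-2}$ for all $i\ge2$. The eigenvalues of $H_g$ then satisfy $|\theta_1-\theta_i|\ge d^{-2(p-2)}$ for $i\ge2$, and all of them have magnitude at most $\log^{p-2}d$. Consider
$$q(\theta)=\prod_{i\in\mathcal R}\frac{\theta-\theta_i}{\theta_1-\theta_i}.$$
This polynomial has degree less than $k$. It equals $1$ at $\theta_1$, vanishes at the eigenvalue of each rival, and has magnitude at most $d^{O(k)}$ at every $\theta_i$.

If $C$ is large enough, (12) shows that $q(H_g)x$ makes an angle of at most $d^{-2}$ with $\pm u_1$. After normalizing it and choosing its sign, we obtain a vector of value at least $(1-O(d^{-4}))\|M\|\ge(1-d^{-3})\|M\|$. The maximizer returned by Lemma 7.1 is at least as good. ∎

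### C.2 Proof of Proposition 7.4

Run $T$ steps of the power method from a Gaussian vector $g$, where $D=(p-1)^T\ge1+8\log d/\log\rho$. With probability $1-O(1/\log d)$, we have $|g_1|\ge1/\log d$ and $\max_i|g_i|\le\log d$. Then, for $i\ge2$,
$$|z_i(g)/z_1(g)|\le\rho^{-1/2}\log^2d\le\rho^{-1/4}.$$
By (2), the angle between $M^T[g]$ and $\pm u_1$ has tangent at most $\rho^{-(D-1)/4}\|g\|/|g_1|\le1/d$.

Every term of $f(M^T[g])$ is nonnegative, because $T\ge1$ and $p(p-1)$ is even. The normalized iterate therefore has value at least $(1-O(d^{-2}))\|M\|$, which is a success. ∎

### C.3 Proof of Theorem 2.4(2)

Here $D=(p-1)^T\ge2^s\log d\ge4\log d$. By (2), the $i$-th coordinate of $M^T[g]$ has magnitude $a_i^D$, where $a_i=s_i^{1-1/D}|g_i|$. Let $i_*$ maximize $a_i$. Then
$$1-\langle\widehat v,u_{i_*}\rangle^2\le\sum_{i\ne i_*}(a_i/a_{i_*})^{2D}.$$

Indices with $s_i=0$ contribute nothing. For any other $i$, condition on the remaining coordinates and put $m=\max_{j\ne i}a_j/s_i^{1-1/D}$. The conditional probability that $i=i_*$ is $R(m):=\mathbb P[|g_i|>m]$. The conditional contribution of $i$ to the sum is
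$$J(m):=\int_0^m(x/m)^{2D}\,2\varphi(x)\,dx,$$
where $\varphi$ is the standard normal density and $J(0)=0$.

Let $m_0=2\sqrt{\log d}\le\sqrt D$. The function $x^D\varphi(x)$ increases on $[0,m_0]$. So, for $m\le m_0$, the Mills ratio bound $R(m)\ge2m\varphi(m)/(1+m^2)$ gives
$$J(m)\le\frac{2m\varphi(m)}{D+1}\le\frac{1+m_0^2}{D+1}R(m).$$
For $m>m_0$, we have $J(m)\le J(m_0)+R(m_0)\le2R(m_0)\le2d^{-2}$.

Take expectations and sum over $i$. The probabilities that $i=i_*$ sum to one, so the total is at most
$$\frac{1+4\log d}{D+1}+\frac2d\le5\cdot2^{-s}+\frac2d.\qquad∎$$

## Appendix D. Proofs of Theorems 2.1–2.3

Throughout, put $X=dI^2$.

### D.1 Proof of Theorem 2.1

Let $T_1=\min\{\sqrt d,\log(2+X)/I\}$ and $T_2=\log(2+\log d/\log(2\rho))$.

**Lower bound.** Proposition 4.2 gives $Q_p=\Omega(T_2)$. It also gives $Q_p=\Omega(T_1)$ when $T_1$ is bounded, so we may assume that $T_1$ exceeds a large constant.

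We have $d/T_1^2=\max\{1,X/\log^2(2+X)\}$. Hence, for an absolute constant $c_0>0$,
$$1+\log(d/T_1^2)\ge c_0\log(2+X)\ge c_0T_1I.$$
Take $n=\lfloor cT_1\rfloor$ for a small constant $c$. Then
$$\ell=\log\frac d{2n^2}\ge c_0T_1I+\log\frac1{2ec^2}.$$

If $c$ is small enough, then $nI\le0.4\ell$, so Theorem 5.1 applies with $\eta=1/10$. Moreover,
$$\frac{1+I}\ell\le\frac1{\log(1/(2ec^2))}+\frac1{c_0T_1}.$$
For $c$ small and $T_1$ large, the expected squared overlap after $n-1$ queries is therefore below $1/3$. By (1), $Q_p\ge n=\Omega(T_1)$.

**Upper bound.** There are three cases.

- If $\rho\ge\log^8d$, Proposition 7.4 gives $Q_p=O(T_2)$.
- If $X\le100$, then $T_1=\Theta(\sqrt d)$, and Corollary 7.2 applies.
- Otherwise, $T_1=\log(2+X)/I$ and $T_2=\Theta(\log\log d)$.

In the third case, apply Proposition 7.3 with
$$\eta=\tfrac12,\qquad n=\Big\lceil\frac{4\log X}I+\frac C{\alpha^2}\Big\rceil,\qquad k=\Big\lceil\frac{100}{I^2}\Big\rceil.$$
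By (3), $\alpha^{-2}\le4+1/I\le4+\sqrt d$. Thus $\delta\ge1/d$ and $n,k\le d$. For large $C$, the failure probability is below $1/3$. The number of queries is $O(T_1+\log\log d)=O(T_1+T_2)$. ∎

### D.2 Proof of Theorems 2.2 and 2.3

Theorem 2.2(2) follows from Propositions 4.2 and 7.4. For the remaining claims, we have $N=(\log X)/I\to\infty$ and $X\to\infty$. Fix $\eta\in(0,1/10]$.

**Lower bounds.** Let $T=\lfloor(1-8\eta)N\rfloor$ and $n=T+1$. For large $d$ we have $n\le(1-7\eta)N$, and
$$\ell\ge\log\frac d{2N^2}=\log\frac X{2\log^2X}=(1-o(1))NI.$$
Thus $nI\le(1-6\eta)\ell$ for large $d$, and
$$\frac{1+I}\ell=O\Big(\frac1{\log X}+\frac1N\Big)=o(1).$$
Theorem 5.1 and Proposition 6.1 now give the lower bounds for estimation and for testing.

**Upper bounds.** Apply Proposition 7.3 with
$$n=\lceil N/(1-\eta)^2\rceil,\qquad k=\lceil(\log X)/I^2\rceil.$$
Its hypotheses hold for large $d$, since $N=o(\sqrt d)$, $k=o(d)$ and $\alpha^{-2}=O(\sqrt d)$. By (3),
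$$n\alpha^2\ge\frac{\log X}{4I+1}\to\infty,\qquad\frac dk\,e^{-(1-\eta)^2nI}\le\frac1{\log X}\to0.$$
So the failure probability is $o(1)$.

Each of $\sqrt k$, $\log(1/\delta)$ and $\log\log d$ is $o(N)$. The algorithm therefore makes $((1-\eta)^{-2}+o(1))N$ queries.

For testing, run this algorithm, returning an arbitrary unit vector if some step is undefined. Use one more query to compute $f(\widehat v)=\langle\widehat v,M[\widehat v]\rangle$, and report the large norm if and only if $f(\widehat v)>\gamma$. This test never errs when $\|M\|\le\gamma$, and it errs with probability $o(1)$ under the alternative.

Since $\eta$ can be taken arbitrarily small, both theorems follow. ∎
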